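# Differentiating a Large Random Quadratic Layer Takes Twice as Many Passes as Solving It

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Differentiation (Alt-Diff) computes the Jacobian of an optimization layer alongside the ADMM iterates, and its truncation analysis bounds the Jacobian error by a multiple of the solution error. We determine how much truncation is possible in high dimension. We consider well-conditioned quadratic layers with randomly oriented inequality constraints, in the limit of large dimension at fixed accuracy. An algorithm may use the Gram matrix of the constraints freely, but reaches the constraints themselves through matrix–vector products. Let $T$ be the number of passes needed, to leading order, for the solution. We prove that a Jacobian with $d$ columns and the same accuracy requires $2T-O(\sqrt T)$ passes and $(d+2)T-O(\sqrt T)$ pairs of products. This holds for all adaptive randomized algorithms that make sublinearly many products per pass. A relaxed Alt-Diff with delayed differentiation attains both leading terms at once. For Alt-Diff itself, with a balanced penalty, the Jacobian error is at least a constant times the square root of the solution error, and the exponent $1/2$ is sharp.

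## 1 Introduction

An optimization layer maps the parameters of a problem to its solution, and training requires derivatives of this map [2, 3]. Alt-Diff [1] obtains them by differentiating each ADMM update. On a quadratic layer it inverts one matrix, after which each iteration multiplies by the constraint matrix and its transpose. Its cost therefore depends on how early it can stop.

Theorem 4.1 of [1] states that the truncated solution $x_k$ and Jacobian $J_k$ satisfy

$$\|J_k-J^\star\|\le C_1\|x_k-x^\star\|. \tag{1}$$

The constant comes from a Lipschitz assumption on a mixed derivative of the augmented Lagrangian. That derivative contains the Jacobians of the slack and dual iterates, so the assumption concerns the run of the algorithm as well as the data. This leaves two questions for the large layers that motivate Alt-Diff. Does (1) hold with a constant independent of the dimension? If not, can another method deliver the Jacobian as quickly as the solution?

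We answer both in the negative for randomly oriented constraints. The reason is that at solution error $\sigma$, the status of about a fraction $\sigma$ of the constraints is undecided. Each of them contributes a constant to the squared Jacobian error, which suggests a Jacobian error of $\sqrt\sigma$. The main work is to show that no algorithm avoids this loss.

Under Assumptions A–C of Section 4, we prove the following.

- **A lower bound for all matrix–vector algorithms.** For an explicit $T=T(\epsilon)$, a Jacobian of accuracy $\epsilon$ needs $2T$ passes and $(d+2)T$ pairs of products, up to $O(\sqrt T)$. The solution needs only $T$ of each. We assume no continuity or linear-span property of the algorithm.
- **A matching algorithm.** Alt-Diff with Peaceman–Rachford relaxation, differentiated only during the second half of its run, meets both bounds.
- **The truncation exponent of Alt-Diff.** With the balanced penalty and any relaxation parameter in $(0,1]$, the sharp dimension-free exponent in (1) is $1/2$.

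## 2 Related work

**Differentiation of iterative solvers.** For smooth contractions, convergence of the derivatives goes back to Gilbert [4], and the transient phase is studied in [5, 6]. For piecewise smooth contractions with factor $\lambda$, Bolte, Pauwels and Vaiter [7] prove a derivative rate arbitrarily close to $\lambda^{k/2}$. Grazzi, Pontil and Salzo [8] improve it to $O(k\lambda^k)$, with a constant that grows as the solution approaches a kink. These are upper bounds for a fixed problem. We show that when the dimension grows first, the square root returns and is unavoidable. Starting the derivative recursion late is an established device [9, 10]. Here we prove that it gives optimal work.

**Splitting and message passing.** Relaxed splitting is classical [11], and Ghadimi et al. [12] analyze the ADMM recursion for quadratic programs used here. Peaceman–Rachford splitting is vector approximate message passing with frozen step sizes [13, 14]. Our upper bounds use the conditioning method of that literature [15, 16]. A related square-root effect is the Hölder-$1/2$ regularity of tangent features of ReLU networks [17].

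**Matrix–vector lower bounds.** Lower bounds against adaptive randomized algorithms are known for linear problems [18, 19, 20]. Like [18, 19], we use the fact that the unexplored part of a random matrix remains random. Celentano, Montanari and Wu [21] give exact estimation limits for first-order methods with Lipschitz updates. To our knowledge, these works do not separate differentiation from solution. Our separation rests on two additional arguments: a volume bound that tracks the solution and its derivatives together, and a proof that the active set cannot be predicted below the scale of the unexplored part of the solution.

## 3 Preliminary: quadratic layers and Alt-Diff

Consider the layer

$$x^\star(\theta)=\arg\min_{x\in\mathbb R^n}\Big\{\tfrac12x^\top Px+(q+Q\theta)^\top x:\ Gx\le h\Big\}, \tag{2}$$

with $m$ constraints and $\theta\in\mathbb R^d$, where $d\ge1$ is fixed. All quantities are evaluated at $\theta=0$, and $J^\star=\partial x^\star/\partial\theta$.

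For $d=1$, $J^\star$ is a Jacobian–vector product. Since $\partial x^\star/\partial q$ is symmetric, it is also the gradient in $q$ of the linear loss $Q^\top x^\star$. Our lower bounds therefore apply to reverse-mode methods too.

Alt-Diff keeps a slack $s_k$ and a multiplier $\nu_k$, which are nonnegative and complementary. In terms of $z_k=\nu_k/\rho-s_k$, its forward pass with penalty $\rho$ is the case $\alpha=1/2$ of

$$\begin{aligned}
x_{k+1}&=-(P+\rho G^\top G)^{-1}\big(q+Q\theta+\rho G^\top(|z_k|-h)\big),\\
z_{k+1}&=(1-\alpha)z_k+\alpha\big(|z_k|+2(Gx_{k+1}-h)\big),\qquad z_0=0.
\end{aligned} \tag{3}$$

We allow any $\alpha\in(0,1]$. The choice $\alpha=1$ is Peaceman–Rachford splitting. The Jacobians $J_k$ come from applying the chain rule to (3), with $\operatorname{sgn}$ as the derivative of $|\cdot|$. In the version with *delay* $k_0$, the derivative of $z_k$ is set to zero for $k\le k_0$. The original method has $k_0=0$.

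## 4 The cost of differentiating a random layer

### 4.1 Layers and algorithms

We consider a sequence of layers with $m\to\infty$.

**Assumption A** *(Random orientation).* $(G,h)=(OG_0,Oh_0)$, where $O$ is a uniformly random (Haar) orthogonal $m\times m$ matrix and $P,q,Q,G_0,h_0$ are deterministic.

**Assumption B** *(Conditioning).* The eigenvalues of the symmetric matrices $P$ and $G_0G_0^\top$ lie in a fixed interval $[1/\kappa,\kappa]$. In particular, $m\le n$.

Put $M=G_0P^{-1}G_0^\top$ and

$$R=(I+\rho M)^{-1}(I-\rho M),\qquad B=[b_0,\dots,b_d]=-2(I+\rho M)^{-1}\big[G_0P^{-1}q+h_0,\ G_0P^{-1}Q\big].$$

Exactly one $\rho>0$ gives $\operatorname{tr}R=0$. We call it the *balanced penalty* and use it from now on. It lies in $[\kappa^{-2},\kappa^2]$, so $\|R\|\le r:=(\kappa^4-1)/(\kappa^4+1)<1$.

**Assumption C** *(Nondegenerate limits).* $\operatorname{tr}(R^2)/m\to\gamma>0$ and $B^\top B/m\to\Sigma\succ0$.

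Note that $\gamma\le r^2<1$. Positive constants $c,C,\dots$ depend only on $\kappa,\gamma,\Sigma,d$ and, where it occurs, $\alpha$. "With high probability" (whp) means with probability tending to one as $m\to\infty$, with the accuracy and the number of passes fixed.

**Definition 4.1** *(Matrix–vector algorithm).* The algorithm knows $P,q,Q,G_0,h_0$ and has unlimited computation, memory and randomness. In a *pass of width* $w$ it chooses $w$ vectors $v$ and receives the products $Ov$. It then chooses $w$ vectors $u$ and receives the products $O^\top u$. Each choice may depend on all earlier answers. The algorithm makes a fixed number $k$ of passes, of prescribed widths $w_1,\dots,w_k$ with $1\le w_t=o(m)$. Its *work* is $N=\sum_tw_t$.

Since $G^\top G=G_0^\top G_0$, the algorithm can invert the ADMM matrix for any penalty at no cost. One unit of work evaluates $Gx-h$ and $G^\top u$. The model thus contains Alt-Diff with arbitrary penalty schedules, accelerated and learned variants that access $G$ in this way, and implicit differentiation by Krylov methods. It excludes reading all of $G$, or factorizing a positive fraction of its rows.

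### 4.2 Optimal passes and work

Define

$$T=T(\epsilon)=\frac{2\log(1/\epsilon)}{\log(1/\gamma)},\qquad\text{so that }\gamma^{T/2}=\epsilon .$$

**Theorem 4.2** *(Lower bound).* Under Assumptions A–C there are $C,\epsilon_0>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_0)$. If a matrix–vector algorithm has

$$k\le 2T-C\sqrt T\qquad\text{or}\qquad N\le(d+2)T-C\sqrt T,$$

then its output $\hat J$ satisfies $\|\hat J-J^\star\|_F>\epsilon\sqrt m$ whp.

**Theorem 4.3** *(Matching upper bound).* Under Assumptions A–C there is $C$ such that the following holds for each fixed $\epsilon\in(0,1)$. Run (3) with the balanced penalty, $\alpha=1$ and delay $k_0=\lfloor T\rfloor$, for $k=\lceil2T+C\rceil$ passes. The work is $(d+2)T+O(1)$, and $\|J_{k+1}-J^\star\|_F\le\epsilon\sqrt m$ whp.

Theorem 4.3 is proved in Appendix B, and Theorem 4.2 in Appendices C–E. The same proofs supply the baseline for the solution: $T+O(1)$ passes of width one give $\|\hat x-x^\star\|\le\epsilon\sqrt m$ whp, whereas $T-C\sqrt T$ passes fail whp. So, to leading order, one Jacobian–vector product costs twice the passes and three times the work of the solution.

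### 4.3 Truncation error of Alt-Diff

Write $\mathcal E_x=\|x_{k+1}-x^\star\|/\sqrt m$ and $\mathcal E_J=\|J_{k+1}-J^\star\|_F/\sqrt m$.

**Theorem 4.4** *(Square-root law).* Under Assumptions A–C, run (3) with the balanced penalty, any $\alpha\in(0,1]$ and no delay. Put $\lambda=1-\alpha+\alpha\sqrt\gamma$. There are $c,C,k_1$ such that for each fixed $k\ge k_1$, whp,

$$c\,\lambda^k/\sqrt k\le\mathcal E_x\le C\lambda^k,\qquad c\sqrt{\mathcal E_x}\le\mathcal E_J\le C\lambda^{k/2}.$$

The proof is in Appendix B. Letting $k$ grow gives the following consequence, which includes the original choice $\alpha=1/2$.

**Corollary 4.5.** In the setting of Theorem 4.4, consider the inequality $\mathcal E_J\le C'\mathcal E_x^{\,a}$. If $a>1/2$, then for every $C'$ it fails whp at every sufficiently large fixed $k$. If $0<a<1/2$, then for some $C'$ it holds whp at every fixed $k\ge k_1$.

In particular, bounded condition numbers do not give (1) a constant independent of $k$ and $m$.

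## 5 Explicit values for Gaussian layers

Let $P=I$, let $G$ have independent $N(0,1/n)$ entries, and let $h,q,Q$ have independent $N(0,1)$ entries. Suppose $m/n\to\beta\in(0,1)$. The pair $(G,h)$ has the law of $(OG_0,Oh_0)$, where $(G_0,h_0)$ is Gaussian and independent of $O$. Condition on everything except $O$. Assumptions B and C then hold almost surely for large $m$, with diagonal $\Sigma$, by the Marchenko–Pastur and Bai–Yin theorems [22] and concentration of Gaussian quadratic forms.

The limit $u(\rho)$ of $\operatorname{tr}(I+\rho M)^{-1}/m$ satisfies the Marchenko–Pastur equation $u+\rho u(1-\beta+\beta u)=1$. Balance means $u=1/2$. Differentiating the equation there gives $\rho u'=-1/(2+2\rho)$. Since $\gamma=4(u+\rho u')-4u+1$, the limiting values are

$$\rho=\frac2{2-\beta},\qquad\gamma=\frac\beta{4-\beta}.$$

The table gives the asymptotic number of passes per decimal digit of accuracy, computed from these formulas.

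| $\beta$ | $\gamma$ | Solution, optimal | Jacobian, optimal | Solution, $\alpha=1/2$ | Jacobian, $\alpha=1/2$ |
|---|---|---|---|---|---|
| 1/3 | 1/11 | 1.92 | 3.84 | 5.36 | 10.72 |
| 2/5 | 1/9 | 2.10 | 4.19 | 5.68 | 11.36 |
| 1/2 | 1/7 | 2.37 | 4.73 | 6.18 | 12.36 |

These are the ratios $m/n$ of the dense experiments in [1]. Those experiments also have equality constraints, so the table does not model them exactly.

## 6 Conclusion

On large, well-conditioned, randomly oriented quadratic layers, Alt-Diff can be improved by relaxing its update and delaying its differentiation. After these two changes, no matrix–vector algorithm improves the leading term in either passes or work. The remaining gap between solving and differentiating is the cost of determining the active set.

Our bounds differ by $O(\sqrt T)$, and the dimension tends to infinity before the accuracy tends to zero. We do not treat equality constraints or $m>n$. Theorem 4.4 concerns only the balanced penalty, although Theorem 4.2 covers every penalty.

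## References

[1] H. Sun, Y. Shi, J. Wang, H. D. Tuan, H. V. Poor, D. Tao. Alternating differentiation for optimization layers. ICLR 2023; arXiv:2210.01802.

[2] B. Amos, J. Z. Kolter. OptNet: differentiable optimization as a layer in neural networks. ICML 2017.

[3] A. Agrawal et al. Differentiable convex optimization layers. NeurIPS 2019.

[4] J. C. Gilbert. Automatic differentiation and iterative processes. *Optim. Methods Softw.*, 1992.

[5] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. NeurIPS 2022.

[6] S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733.

[7] J. Bolte, E. Pauwels, S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. NeurIPS 2022.

[8] R. Grazzi, M. Pontil, S. Salzo. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. ICML 2024.

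[9] A. Griewank, A. Walther. *Evaluating Derivatives*, 2nd ed. SIAM, 2008.

[10] A. Shaban, C.-A. Cheng, N. Hatch, B. Boots. Truncated back-propagation for bilevel optimization. AISTATS 2019.

[11] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

[12] E. Ghadimi, A. Teixeira, I. Shames, M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. arXiv:1306.2454.

[13] A. Fletcher, M. Sahraee-Ardakan, S. Rangan, P. Schniter. Expectation consistent approximate inference: generalizations and convergence. ISIT 2016.

[14] A. Manoel et al. Approximate message-passing for convex optimization with non-separable penalties. arXiv:1809.06304.

[15] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

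[16] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

[17] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS 2019.

[18] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT 2020.

[19] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[20] C. Chen, E. N. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.

[21] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT 2020.

[22] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

# Appendix

We write $P_W$ for the orthogonal projection onto a subspace $W$. We use the standard bound $\Pr(\chi^2_j\le tj)\le(et)^{j/2}$ and the following fact, which results from conditioning on one query at a time (see [16, 19]).

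**Haar conditioning.** Suppose adaptive queries to $O$ and $O^\top$ have revealed the restriction of $O$ to a subspace $W$. Then $O$ is conditionally uniform among the orthogonal matrices with that restriction. In particular, its conditional law is invariant under $O\mapsto\Lambda O$ for every orthogonal $\Lambda$ that fixes $OW$ pointwise.

## A Fixed-point form

Put $y=Gx_{k+1}-h$. The first line of (3) reads $Px_{k+1}+q+Q\theta+\rho G^\top(y+|z_k|)=0$. Multiplying by $GP^{-1}$ and solving for $y$ gives

$$|z_k|+2y=O\Big(RO^\top|z_k|+b_0+\sum_j\theta_jb_j\Big).$$

The right side is an $r$-contraction in $z_k$. At its fixed point $z^\star$ we have $h-Gx=z^\star_-$ and $Px+q+Q\theta+\rho G^\top z^\star_+=0$, where $z_\pm^\star$ are the positive and negative parts. These are the KKT conditions of (2).

For a diagonal sign matrix $D$, let $Z_D$ be the unique solution of $Z=O(RO^\top DZ+B)$. Number its columns $0,\dots,d$ and call column $0$ $z_D$. Uniqueness gives

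$$Z_D(\Lambda O)=\Lambda Z_D(O)\quad\text{for every orthogonal $\Lambda$ commuting with }D. \tag{4}$$

Suppose $z_D$ vanishes on the nonempty set of coordinates where $D_{ii}=\varsigma$. Then $z_D=O(I+\varsigma R)^{-1}b_0$, but this vector almost surely has no zero entry. So each block of $z_D$ is almost surely nonzero, and by (4) its direction is uniform. Hence almost surely no $z_D$ has a zero entry.

Since $z^\star$ is one of the $z_D$, the matrix $D^\star=\operatorname{diag}(\operatorname{sgn}z^\star)$ is locally constant in $\theta$. Thus $J^\star$ exists and $Z^\star:=[z^\star,\partial z^\star/\partial\theta]=Z_{D^\star}$.

Let $Z_k$ collect $z_k$ and its computed derivatives. Apply the even function $\Phi(\zeta)=\operatorname{sgn}(\zeta_0)\zeta$ to each row. Then

$$Z_{k+1}=(1-\alpha)Z_k+\alpha O\big(RO^\top\Phi(Z_k)+B\big),\qquad Z^\star=O\big(RO^\top\Phi(Z^\star)+B\big), \tag{5}$$

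except that the derivative columns of $Z_k$ are zero for $k\le k_0$. Moreover,

$$[x_{k+1},J_{k+1}]=[x^\circ,J^\circ]-KO^\top\Phi(Z_k),\qquad[x^\star,J^\star]=[x^\circ,J^\circ]-KO^\top\Phi(Z^\star). \tag{6}$$

Here $x^\circ$, $J^\circ$ and $K=\rho(P+\rho G_0^\top G_0)^{-1}G_0^\top$ do not depend on $O$. By Assumption B, $c\|v\|\le\|Kv\|\le C\|v\|$ for all $v$.

Pass $t$ computes $Z_t$ and then $O^\top\Phi(Z_t)$. So $J_{k+1}$ costs $k$ passes and work $k+d(k-k_0)$.

## B Proofs of Theorems 4.3 and 4.4

### B.1 The limiting recursion

Give $\mathbb R^{\mathbb N}$ the standard Gaussian measure, and let $\mathcal H\subset L^2$ be the closed span of the coordinates. Choose $\mathsf B=(\mathsf b_0,\dots,\mathsf b_d)$ with entries in $\mathcal H$ and covariance $\Sigma$. By separability, there is a linear map $\mathcal R$ from the even functions in $L^2$ into $\mathcal H\cap\mathsf B^\perp$ with $\|\mathcal Rf\|=\sqrt\gamma\|f\|$. The limiting form of (5) is

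$$\mathsf Z_{k+1}=(1-\alpha)\mathsf Z_k+\alpha(\mathcal R\Phi(\mathsf Z_k)+\mathsf B),\qquad\mathsf Z^\star=\mathcal R\Phi(\mathsf Z^\star)+\mathsf B,$$

with the same initialization and delay. The contraction principle defines first the entry $\mathsf z^\star$ of index $0$, and then the other entries of $\mathsf Z^\star$. The covariance of $\mathsf Z^\star$ is $\Sigma/(1-\gamma)$.

A dot denotes the derivative entry of any fixed index $j\ge1$. Put

$$\Delta_k=\big\||\mathsf z_k|-|\mathsf z^\star|\big\|,\qquad\dot\Delta_k=\|\operatorname{sgn}(\mathsf z_k)\dot{\mathsf z}_k-\operatorname{sgn}(\mathsf z^\star)\dot{\mathsf z}^\star\|.$$

**Lemma B.1.** We have $\Delta_k\le C\lambda^k$, and $\dot\Delta_k\le C(\lambda^{k-k_0}+\lambda^{k/2})$ for $k\ge k_0$. For all large $k$ we also have $\Delta_k\ge c\lambda^k/\sqrt k$ and $\dot\Delta_k\ge c\sqrt{\Delta_k}$.

*Proof.* Let $e_k=\|\mathsf z_k-\mathsf z^\star\|$. Then $\Delta_k\le e_k$ and $e_{k+1}\le\lambda e_k$, which gives the first bound.

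Let $\phi_k$ be the angle between $\mathsf z_k$ and $\mathsf z^\star$, with $\phi_0=0$. Then $\phi_k\le Ce_k$. Induction gives $\|\mathsf z_k\|\le\|\mathsf z^\star\|$ and, for $k\ge1$, $\langle\mathsf z_k,\mathsf z^\star\rangle\ge\alpha\|\mathsf b_0\|^2$. Hence $\phi_k\le\pi/2-c$.

The event $\mathcal M_k=\{\mathsf z_k\mathsf z^\star<0\}$ has probability $\phi_k/\pi$. It is independent of the Gaussian radius in the plane $\mathcal P_k=\operatorname{span}(\mathsf z_k,\mathsf z^\star)$ and of $\mathcal H\cap\mathcal P_k^\perp$. Therefore, for $\mathsf y\in\mathcal H$,

$$\frac{\phi_k}\pi\operatorname{dist}(\mathsf y,\mathcal P_k)^2\le\mathbb E[\mathsf y^2\mathbf 1_{\mathcal M_k}]\le\frac{2\phi_k}\pi\|\mathsf y\|^2. \tag{7}$$

Put $\dot e_k=\|\dot{\mathsf z}_k-\dot{\mathsf z}^\star\|$. By (7), $\dot\Delta_k\le\dot e_k+C\sqrt{\phi_k}$. So $\dot e_{k+1}\le\lambda\dot e_k+C\lambda^{k/2}$ for $k\ge k_0$. Summing the geometric series gives the second bound.

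For the third, set $\eta_0=\mathsf b_0/\|\mathsf b_0\|$ and $\eta_{t+1}=\gamma^{-1/2}\mathcal R(\operatorname{sgn}(\mathsf z^\star)\eta_t)$. These variables are orthonormal, and $\langle\mathsf z^\star,\eta_t\rangle=\gamma^{t/2}\|\mathsf b_0\|$. Gaussian integration by parts gives

$$\mathbb E\big[|\mathsf z_k|\operatorname{sgn}(\mathsf z^\star)\eta_t\big]=\Big(1-\frac{2\phi_k}\pi\Big)\langle\mathsf z_k,\eta_t\rangle+\frac{2\|\mathsf z_k\|\sin\phi_k}{\pi\|\mathsf z^\star\|}\langle\mathsf z^\star,\eta_t\rangle.$$

The last coefficient is at most $2\phi_k/\pi$. So the numbers $a_{k,t}=\langle\mathsf z^\star-\mathsf z_k,\eta_t\rangle$ satisfy

$$a_{k+1,0}=(1-\alpha)a_{k,0},\qquad a_{k+1,t+1}\ge(1-\alpha)a_{k,t+1}+\alpha\sqrt\gamma\,(1-2\phi_k/\pi)a_{k,t}.$$

They are nonnegative, and $A_k=\sum_{t\le k}a_{k,t}$ obeys $A_{k+1}\ge\lambda(1-2\phi_k/\pi)A_k$. Since $\sum_k\phi_k<\infty$, we get $A_k\ge c\lambda^k$. Bessel's inequality then gives $e_k\ge c\lambda^k/\sqrt{k+1}$. Restricting to the complement of $\mathcal M_k$ and using (7) gives $\Delta_k^2\ge(1-2\phi_k/\pi)e_k^2$. This proves the third bound.

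Finally, write $\mathsf z_k=\xi\mathsf z^\star+\mathsf y$ with $\mathsf y\perp\mathsf z^\star$, so that $\|\mathsf y\|\le C\phi_k$. Pairing with $\eta_0$ gives $|1-\xi|\le(1-\alpha)^k+C\phi_k$. Thus $e_k\le C((1-\alpha)^k+\phi_k)$. As $\lambda>1-\alpha$, it follows that $\phi_k\ge ce_k$ for large $k$.

The projection of $\dot{\mathsf z}_k+\dot{\mathsf z}^\star$ onto $\operatorname{span}\mathsf B$ is $a\mathsf b_j$ with $a\ge1$, whereas $\mathcal P_k$ projects into $\mathbb R\mathsf b_0$. So (7) and $\Sigma\succ0$ give

$$\dot\Delta_k^2\ge\mathbb E[(\dot{\mathsf z}_k+\dot{\mathsf z}^\star)^2\mathbf 1_{\mathcal M_k}]\ge c\phi_k\ge c\Delta_k.\qquad\blacksquare$$

### B.2 Passage to the limit

**Lemma B.2.** For fixed $k$, the empirical law of the rows of $[Z_k,Z^\star]$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(\mathsf Z_k,\mathsf Z^\star)$.

*Proof.* We follow the method of [15, 16]. Write $a\approx b$ when $\|a-b\|/\sqrt m\to0$ in probability, and divide inner products by $m$.

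*Finitely many iterates.* Consider the recursions

$$y_t=O\big(RO^\top f_t(y_1,\dots,y_{t-1})+Ba_t\big),\qquad\mathsf y_t=\mathcal R\mathsf f_t+\mathsf Ba_t,$$

where $\mathsf f_t=f_t(\mathsf y_1,\dots,\mathsf y_{t-1})$. Each $f_t$ acts on rows and has linear growth. It is even and continuous almost everywhere for the law of its limiting arguments. Any finite collection of columns of iterates of (5), from one or several runs, consists of linear combinations of such $y_t$.

We construct independent standard Gaussian vectors $g_1,g_1',g_2,g_2',\dots$ with two properties.

- $y_t\approx\bar y_t$, a fixed linear combination of $g_1',\dots,g_t'$, and the rows of $(\bar y_1,\dots,\bar y_t)$ have the law of $(\mathsf y_1,\dots,\mathsf y_t)$.
- For $u_t=f_t(\bar y_1,\dots,\bar y_{t-1})$, we have $O^\top u_t\approx p_t$, a fixed linear combination of $g_1,\dots,g_t$.

Assume both hold below $t$. Continuity and linear growth give $f_t(y_1,\dots,y_{t-1})\approx u_t$. By the law of large numbers, $\langle u_s,u_t\rangle\to\mathbb E\mathsf f_s\mathsf f_t$. By evenness, $\langle g_s',u_t\rangle\to0$ for $s<t$.

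Subtract a fixed combination of $u_1,\dots,u_{t-1}$ from $u_t$ to obtain $u_t^\perp$, asymptotically orthogonal to them. If $u_t^\perp\approx0$, make no query. Otherwise query $O^\top u_t^\perp$. The vectors previously revealed on this side are the queried $u_s^\perp$ and answers that approximate nonzero multiples of the $g_s'$. Together with $u_t^\perp$ they have a positive diagonal limiting Gram matrix. By Haar conditioning, the answer can be coupled to a fresh $g_t$ so that it approximates a constant multiple of $g_t$. This defines $p_t$.

Now put $v_t=Rp_t+Ba_t$. Since $\operatorname{tr}R=0$, we have $\langle v_t,g_s\rangle\to0$ for $s\le t$. Also

$$\langle v_s,v_t\rangle\to\gamma\,\mathbb E\mathsf f_s\mathsf f_t+a_s^\top\Sigma a_t=\mathbb E\mathsf y_s\mathsf y_t .$$

Apply the same orthogonalization and query step to $v_t$, with $O$ in place of $O^\top$. This defines $g_t'$ and $\bar y_t\approx Ov_t\approx y_t$, and completes the induction.

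*The fixed point.* Let $Z'_L$ be the iterates with $\alpha=1$ and no delay. Then $\|z'_L-z^\star\|\le Cr^L\sqrt m$, and the linear equation for $Z^\star$ gives

$$(1-r)\|Z'_L-Z^\star\|_F\le\|Z'_L-Z'_{L+1}\|_F+\|\Phi(Z'_L)-D^\star Z'_L\|_F .$$

Divide by $\sqrt m$, and let $m\to\infty$ and then $L\to\infty$. The first term vanishes, because the proof of Lemma B.1 shows that $\mathsf Z'_L\to\mathsf Z^\star$.

The second term is supported on rows where $z'_L$ and $z^\star$ differ in sign. There are at most $\#\{i:|z'_{L,i}|\le r^{L/2}\}+Cr^Lm$ such rows, a limiting fraction $O(r^{L/2})$. The rows of $Z'_L$ converge in $W_2$ to Gaussian laws with uniformly bounded covariances, so this term vanishes too. Apply the first part to $[Z_k,Z'_L]$ and let $L\to\infty$. $\blacksquare$

By Lemma B.2, the column norms of $\Phi(Z_k)-\Phi(Z^\star)$, divided by $\sqrt m$, converge in probability to $\Delta_k$ and the corresponding $\dot\Delta_k$. Together with (6) and Lemma B.1, this proves Theorem 4.4.

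For $\alpha=1$ it gives, whp,

$$\mathcal E_x\le C\gamma^{k/2},\qquad\mathcal E_J\le C\big(\gamma^{(k-k_0)/2}+\gamma^{k/4}\big).$$

This proves Theorem 4.3 and the upper bound for the solution. $\blacksquare$

## C The progress made in one pass

The estimates below are uniform over deterministic algorithms with given widths. By conditioning on the random seed, they extend to randomized algorithms.

Let $\mathcal U_t$ be the span of the answers $Ov$ and the queries $u$ in the first $t$ passes. Put $\mathcal U=\mathcal U_k$ and

$$\sigma_j=\operatorname{dist}\big(\text{column $j$ of }Z^\star,\ \mathcal U+D^\star\mathcal U\big)/\sqrt m .$$

**Lemma C.1.** Let $L\subset F\subset\mathbb R^m$ be fixed subspaces, and let $Y$ be a uniformly random subspace of $L^\perp$ of given dimension, with $\dim F+\dim Y=o(m)$. Let $H$ be symmetric with $\|H\|\le1$.

(a) For each fixed $s>0$ and large $m$,

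$$\Pr\Big(\|P_FP_Y\|+\big\|P_Y\big(H-\tfrac{\operatorname{tr}H}mI\big)P_Y\big\|>s\Big)\le e^{-cs^2m}.$$

(b) Suppose $\operatorname{tr}H=o(m)$ and $\operatorname{tr}H^2\ge\gamma m/2$. There is $\tau=\tau(\gamma)>0$ such that for large $m$, with probability at least $1-4^{-m}$,

$$\operatorname{dist}(Hy'-y,F)\ge\tau(\|y\|+\|y'\|)\quad\text{for all }y,y'\in Y.$$

*Proof.* (a) On the unit sphere of $L^\perp$, the functions $\|P_F\omega\|$ and $\omega^\top H\omega-\operatorname{tr}H/m$ are $2$-Lipschitz and have mean $o(1)$. Apply concentration on the sphere to a $1/4$-net of the unit sphere of $Y$. The net has $e^{o(m)}$ points.

(b) Represent $Y$ as the range of $P_{L^\perp}\Gamma$, where $\Gamma$ has independent $N(0,1/m)$ entries. Enlarge $F$ to contain $HL$. For a suitable $C_0$, we have $\|\Gamma\|\le C_0$ except with probability $8^{-m}$. It therefore suffices to bound $\|P_{F^\perp}(H\Gamma a'-\Gamma a)\|$ below over unit vectors $(a,a')$.

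The trace conditions give at least $\gamma m/10$ eigenvalues of $H$ that are at least $\gamma/10$, and at least $\gamma m/10$ that are at most $-\gamma/10$. If $\xi$ and $\xi'$ come from these two groups, then $\max(\|\xi a'-a\|,\|\xi'a'-a\|)\ge c$. So $\|\xi a'-a\|\ge c$ throughout one of the groups.

In an eigenbasis of $H$, the vector $H\Gamma a'-\Gamma a$ has independent Gaussian coordinates with variances $\|\xi a'-a\|^2/m$. By interlacing, its projection onto $F^\perp$ has at least $\gamma m/20$ covariance eigenvalues that are at least $c^2/m$. For a small constant $s$, the norm of this projection is therefore at least $s$, except with probability $8^{-m}$. A net of mesh $s/(4C_0)$ has $e^{o(m)}$ points and gives the lower bound $s/2$ for all $(a,a')$. $\blacksquare$

**Proposition C.2.** For $\ell\in\{1,d+1\}$, whp,

$$\prod_{j=0}^{\ell-1}\sigma_j\ \ge\ e^{-C\sqrt k}\prod_{t=1}^k\gamma^{\min(\ell,w_t)/2}.$$

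*Proof.* By Lemma B.2, $|\operatorname{tr}D^\star|\le\eta_mm$ whp for some sequence $\eta_m\to0$. Fix a sign matrix $D$ satisfying this bound. We prove the inequality for $(D,Z_D)$ in place of $(D^\star,Z^\star)$, with failure probability at most $(2k+1)4^{-m}$. A union bound over the at most $2^m$ choices of $D$ then finishes the proof.

*Residuals.* Put $\tilde D=O^\top DO$ and $A=I-R\tilde D$, so that $AO^\top Z_D=B$. For a subspace $W$ and a vector $b$, there is a unique $y\in W$ with $b-Ay\perp W$, and $\|y\|\le\|P_Wb\|/(1-r)$. Define $\Pi_Wb=b-Ay$. Then

$$\|\Pi_Wb-b\|\le C\|P_Wb\|,\qquad\Pi_WAW=\{0\},\qquad\Pi_{W'}\Pi_W=\Pi_{W'}\ \text{ if }W\subset W'. \tag{8}$$

Let $W_t=O^\top(\mathcal U_t+D\mathcal U_t)$, which is $\tilde D$-invariant. Condition on the first $t$ passes and on the restriction of $O$ to $W=W_t$. This information can be obtained by adaptive queries, so Haar conditioning applies. It determines $E=\Pi_W\operatorname{span}(b_0,\dots,b_{\ell-1})\subset W^\perp$.

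Let $V$ be the projection onto $W^\perp$ of the span of the next queries $v$. Then $\dim V\le w_{t+1}$, and $OV$ is uniform in $(OW)^\perp$. Write $W'=W_{t+1}=W\oplus V\oplus Y$ as an orthogonal sum. Once $O$ is revealed on $V$, the space $OW'$ is determined. So $Y$ is conditionally uniform in $(W+V)^\perp$, and $\dim Y\le3w_{t+1}$. Both $W$ and $V\oplus Y$ are $\tilde D$-invariant.

Put $F=(W+V+E)+R(W+V+E)$ and

$$\delta=\|P_V\tilde DP_V\|+\|P_FP_Y\|+\|P_YRP_Y\|+\|P_Y(R^2-\gamma I)P_Y\|\le4 .$$

*A sharp estimate.* Take a unit vector $e\in E$. Set $v=P_Ve$, $y=P_Y\tilde Dv$ and $f=e-v+Ry$. The definition of $\delta$ gives

$$\|\tilde Dv-y\|\le\delta,\qquad\|e-Av-f\|\le\delta,\qquad\|P_{W'}f\|\le3\delta .$$

By (8), $\|\Pi_{W'}e-f\|\le C\delta$. Also $|\langle e-v,Ry\rangle|\le\delta$ and $\|Ry\|^2=\gamma\|v\|^2+O(\delta)$. Hence, for all $e\in E$,

$$\|\Pi_{W'}e\|^2\ge\|e\|^2-(1-\gamma)\|P_Ve\|^2-C\delta\|e\|^2. \tag{9}$$

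*A crude estimate.* Apply Lemma C.1(b) to $Y$ with $H=R$, and to $OV$ with $H=D$. Both conclusions hold except with probability $2\cdot4^{-m}$.

For $e\in E$, write $f=\Pi_{W'}e=e-y+Ry'$ with $y\in W'$ and $y'=\tilde Dy$. Modulo $F$, this equals $RP_Yy'-P_Yy$. So $\|P_Yy\|+\|P_Yy'\|\le\|f\|/\tau$. Next, $\tilde DP_Vy-P_Vy'=P_Yy'-\tilde DP_Yy$, so $\|P_Vy\|\le\|f\|/\tau^2$. Finally, $e=\Pi_W\big(f+A(P_V+P_Y)y\big)$. Therefore

$$\|\Pi_{W'}e\|\ge c\|e\|\quad\text{for all }e\in E. \tag{10}$$

*Volumes.* On $E$, the quadratic form $\|e\|^2-(1-\gamma)\|P_Ve\|^2$ has eigenvalues in $[\gamma,1]$. At most $\min(\ell,w_{t+1})$ of them differ from $1$. Use (9) when $\delta$ is below a small constant, and (10) otherwise. In either case the pass multiplies the volume spanned by the residuals of $b_0,\dots,b_{\ell-1}$ by at least

$$\gamma^{\min(\ell,w_{t+1})/2}e^{-C\delta}.$$

Let $\delta_t$ be the value of $\delta$ in pass $t$. Apply Lemma C.1(a) on an arbitrarily fine finite grid in $[0,4]$. It gives $\mathbb E[e^{cm\delta_t^2}\mid\text{past}]\le e^{o(m)}$, uniformly in the past. By Markov's inequality, $\sum_t\delta_t^2\le C$ except with probability $4^{-m}$, where $C$ does not depend on $k$. Thus $\sum_t\delta_t\le C\sqrt k$.

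The initial volume is at least $cm^{\ell/2}$, because $\Sigma\succ0$. By (8), $\|\Pi_{W_k}b_j\|\le C\operatorname{dist}(A^{-1}b_j,W_k)$, and this distance equals the distance from column $j$ of $Z_D$ to $\mathcal U+D\mathcal U$. Hadamard's inequality bounds the final volume by the product of the norms $\|\Pi_{W_k}b_j\|$, which proves the claim. $\blacksquare$

## D An accurate derivative forces a much more accurate solution

Let $\dot z$ be column $1$ of $Z^\star$.

**Proposition D.1.** There are $C,\eta_0>0$ with the following property. Fix $\eta\in(0,\eta_0)$, and let a matrix–vector algorithm output $\hat z,\hat\zeta\in\mathbb R^m$. Then the probability that

$$\|\hat z-\dot z\|\le\eta\sqrt m,\qquad\|\hat\zeta-D^\star\dot z\|\le\eta\sqrt m,\qquad\sigma_0\ge C\eta^2\log(1/\eta)$$

all hold tends to zero.

*Proof.* For $S\subset\{1,\dots,m\}$, let $L(S)$ be the space of vectors supported on $S$ and orthogonal to $\mathcal U$. Its dimension is $|S|-o(m)$. Given the transcript of queries and answers, the law of $O$ is invariant under left multiplication by orthogonal maps of $L(S)$, extended by the identity.

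For $\varsigma=\pm1$, put $S^\varsigma=\{i:\varsigma z_i^\star>0\}$. Then

$$m\sigma_0^2=\|P_{L(S^+)}z^\star\|^2+\|P_{L(S^-)}z^\star\|^2. \tag{11}$$

By Lemma B.2, the pairs $(z_i^\star,\dot z_i)$ have a nondegenerate Gaussian limit. So there are $c_0,c_1,C_1>0$ such that for each fixed $s\in(0,1]$, whp and for both signs,

$$\begin{gathered}
\#\{i\in S^\varsigma:\dot z_i\ge2\}\ge2c_0m,\qquad\#\{i:|z_i^\star|\le6s\}\le C_1sm,\\
\#\{i\in S^\varsigma:\dot z_i\ge2,\ |z_i^\star|\le s\}\ge2c_1sm .
\end{gathered} \tag{12}$$

*Step 1: the unexplored part of $z^\star$ is spread out.* We claim that for some constant $\tau>0$, whp,

$$\|P_{L(S)}z^\star\|\ge\tau\|P_{L(S^\varsigma)}z^\star\|\quad\text{for all }S\subset S^\varsigma\text{ with }|S|\ge c_0m. \tag{13}$$

Condition on the transcript. Fix a sign matrix $D$, a sign $\varsigma$, and a set $S\subset S'=\{i:D_{ii}=\varsigma\}$ with $|S|\ge c_0m$. By (4), the vector $P_{L(S')}z_D$ has the direction of a standard Gaussian vector $g\in L(S')$, unless it is zero.

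Since $\dim L(S)\ge c_0m/2$, we can choose constants so that $\|g\|\le C\sqrt m$ and $\|P_{L(S)}g\|\ge c\sqrt m$, except with probability $2\cdot8^{-m}$. There are at most $2\cdot4^m$ triples $(D,\varsigma,S)$, so (13) follows.

*Step 2: a fixed set is unlikely to have many entries near zero and none beyond it.* Call $(S,\varsigma)$ *exceptional* if

1. $\varsigma z_i^\star>0$ for all $i\in S$;
2. at least $c_1sm$ indices in $S$ have $\varsigma z_i^\star\le s$;
3. at most $C_1sm$ indices in $S$ have $\varsigma z_i^\star\le6s$;
4. $\|P_{L(S)}z^\star\|\ge s\sqrt m$.

We claim that for each fixed pair and large $m$,

$$\Pr\big((S,\varsigma)\text{ is exceptional}\mid\text{transcript}\big)\le e^{-c_2sm}, \tag{14}$$

where $c_2>0$ does not depend on $s$. We may assume $|S|\ge c_1sm$.

Define $\psi(z)_i=\varsigma z_i$ for $i\in S$, and $\psi(z)_i=|z_i|$ otherwise. Let $z'$ be the fixed point of the contraction $z\mapsto O(RO^\top\psi(z)+b_0)$. Then $\|z'\|\le C\sqrt m$, and condition 1 implies $z'=z^\star$.

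The map $\psi$ commutes with the orthogonal maps of $L(S)$, so $z'$ is equivariant under them as in (4). Hence, given the transcript, the restriction of $\varsigma z'$ to $S$ can be written

$$y=\mu+\varrho\,\omega,$$

where $\mu\perp L(S)$, $\varrho\ge0$, and $\omega$ is uniform on the unit sphere of $L(S)$ and independent of $(\mu,\varrho)$. Condition also on $(\mu,\varrho)$. By condition 4, we need only consider $s\sqrt m\le\varrho\le C\sqrt m$.

Write $\omega=P_{L(S)}g/\|P_{L(S)}g\|$ with $g$ standard Gaussian in $\mathbb R^S$, and put $y'=\mu+\varrho g/\sqrt{|S|}$. The entries of $y'$ are independent Gaussians with standard deviation at least $s$. The quantity

$$\|y'-y\|^2=\frac{\varrho^2}{|S|}\Big(\|g-P_{L(S)}g\|^2+\big(\|P_{L(S)}g\|-\sqrt{|S|}\big)^2\Big)$$

is independent of $\omega$ and has mean $o(m)$. So on an event of probability at least $1/2$, independent of $\omega$, we have $|y_i'-y_i|<s$ for all but $o(m)$ indices.

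Consider the three intervals

$$I_-=[-4s,-s),\qquad I_0=[-s,2s),\qquad I_+=[2s,5s).$$

On the event just described, conditions 1–3 for $y$ imply that $y'$ has $o(m)$ entries in $I_-$, at least $c_1sm-o(m)$ entries in $I_0$, and at most $C_1sm+o(m)$ entries in $I_+$.

A Gaussian density $f$ with any mean and standard deviation at least $s$ satisfies $f(x)^2\le e^9f(x-3s)f(x+3s)$. By Cauchy–Schwarz, the masses of the three intervals satisfy $p_0\le e^{9/2}\sqrt{p_-p_+}$. Hence $ap_0\le\frac12p_-+\frac12e^9a^2p_+$ for every $a>0$. Take $a=\min\{e^{-5},\,c_1/(4e^9C_1)\}$. The positive function

$$\chi=1-\tfrac12\mathbf 1_{I_-}+a\mathbf 1_{I_0}-\tfrac12e^9a^2\mathbf 1_{I_+}$$

then satisfies $\mathbb E\prod_{i\in S}\chi(y_i')\le1$. The three counts above, however, force

$$\sum_{i\in S}\log\chi(y_i')\ge\big(\tfrac12ac_1-e^9a^2C_1\big)sm-o(m)\ge\tfrac14ac_1sm-o(m).$$

Markov's inequality proves (14) with $c_2=ac_1/5$.

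*Step 3: accurate outputs locate an exceptional pair.* Put $s=C_2\eta^2\log(1/\eta)$, with $C_2$ chosen below. Take $\eta_0$ small enough that $s\le1$ and $2\eta^2\le\min(c_0,c_1s)$. The transcript determines the sets

$$\hat S^\varsigma=\{i:\hat z_i\ge1,\ \varsigma\hat\zeta_i\ge1\}.$$

Suppose the two accuracy bounds hold, together with (12) and (13). Call an index *good* if both outputs have error less than $1$ there. At most $2\eta^2m$ indices are not good.

A good index outside $S^\varsigma$ has $\hat z_i+\varsigma\hat\zeta_i<2$, so it is not in $\hat S^\varsigma$. A good index in $S^\varsigma$ with $\dot z_i\ge2$ is in $\hat S^\varsigma$. Therefore $S=\hat S^\varsigma\cap S^\varsigma$ is obtained from $\hat S^\varsigma$ by deleting at most $2\eta^2m$ indices. By (12), it has at least $c_0m$ elements and satisfies conditions 1–3. If $\sigma_0\ge\sqrt2s/\tau$, then (11) and (13) give condition 4 for one of the two signs.

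Given the transcript, the number of pairs $(S,\varsigma)$ obtainable by such deletions is at most

$$2\exp\Big(2\eta^2m\log\frac e{2\eta^2}\Big)\le e^{c_2sm/2},$$

provided $C_2$ is large enough. By (14), whp none of them is exceptional. $\blacksquare$

## E Proof of Theorem 4.2

Under either hypothesis of the theorem, $k\le(d+2)T$. Given the output $\hat J$, put $\hat V=K^\dagger(J^\circ-\hat J)$, where $K^\dagger$ is the pseudoinverse. Append one pass of width $2d$ that computes

$$O\hat V\qquad\text{and}\qquad O\big(R\hat V+[b_1,\dots,b_d]\big).$$

Define $\mathcal U$ and the $\sigma_j$ for this extended algorithm.

Suppose $\|\hat J-J^\star\|_F\le\epsilon\sqrt m$. By (5) and (6), these two matrices are within $C\epsilon\sqrt m$ of the derivative columns of $D^\star Z^\star$ and $Z^\star$, respectively. Their columns lie in $\mathcal U$, so $\sigma_j\le C\epsilon$ for $j\ge1$. Outside an event of vanishing probability, Proposition D.1 gives $\sigma_0\le C\epsilon^2\log(1/\epsilon)$.

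Outside another such event, Proposition C.2 with $\ell=1$ and $\ell=d+1$ gives

$$\gamma^{(k+1)/2}\le e^{C\sqrt T}\epsilon^2\log(1/\epsilon),\qquad\gamma^{(N+d+1)/2}\le e^{C\sqrt T}\epsilon^{d+2}\log(1/\epsilon).$$

Since $\epsilon=\gamma^{T/2}$, these inequalities imply

$$k\ge2T-C'\sqrt T\qquad\text{and}\qquad N\ge(d+2)T-C'\sqrt T .$$

If the constant in the theorem exceeds $C'$, one of them contradicts the hypothesis. So the probability of success tends to zero. $\blacksquare$

For the baseline on the solution, append instead the product $OK^\dagger(x^\circ-\hat x)$. If $\|\hat x-x^\star\|\le\epsilon\sqrt m$, this vector is within $C\epsilon\sqrt m$ of $D^\star z^\star$, so $\sigma_0\le C\epsilon$. Proposition C.2 with $\ell=1$ rules this out whp when $k\le T-C\sqrt T$.
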